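\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\nR}{\mathbb{R}}
\newcommand{\nE}{\mathbb{E}}
\newcommand{\nP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\err}{\operatorname{err}}
\newcommand\litem[1]{\item{\bfseries #1:}}

\begin{document}

\title{True Regret \\ in Generalized Risk-Averse Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{True Regret in Risk-Averse Bandits}
\institute{}
\maketitle

\begin{abstract}
When the arms of a bandit are ranked by a function of the mean and the variance, the cumulative risk of an algorithm is not observed. We ask how closely a function of the observed history can match it in expectation, for all algorithms at once. For $n$ rounds, $N$ rounds per arm and modulus of continuity $\varphi$, the optimal worst-case bias has order $n\varphi(1/\sqrt{N\ln\ln N})$. We also determine how much noise a smaller bias costs, and characterize, up to boundary behaviour, the risk measures that admit any given rate of bias.
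\end{abstract}

\section{Introduction}\label{section:intro}

In a stochastic multi-armed bandit, a learner repeatedly selects one of $K$ unknown distributions (arms) and suffers a loss drawn from it. Its performance over $n$ rounds can be recorded in two ways. The pseudo-regret charges each round with the mean of the selected arm, and the true regret charges it with the loss that occurred. By Wald's identity the two have the same expectation, whatever the algorithm does. This identity ties bounds on the pseudo-regret to something observable. For instance, someone who is paid according to the realized losses has no better strategy than to pull the best arm.

Zimin, Ibsen-Jensen and Chatterjee \cite{Zimin} replaced the mean by an arbitrary function $f$ of the mean and the variance, and proved logarithmic pseudo-regret for every continuous $f$. The pseudo-regret is by now well understood for continuous risk measures, down to the optimal constants (\cite{Maillard}, \cite{ChangTan}, \cite{Chang}). The other half of the picture is missing. It is remarked in \cite{Zimin} that the framework has no counterpart of the true regret. The obvious candidate, the risk of the pooled observations, can penalize an algorithm for alternating between optimal arms. That candidate has been studied as an objective in its own right (\cite{Sani}, \cite{Vakili}, \cite{Cassel}), but it may differ from the pseudo-regret by an amount linear in $n$.

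We ask whether \emph{any} function of the history can serve as the realized loss. We measure a candidate by its bias, the largest violation of Wald's identity over all instances and all algorithms.

Two simple bounds frame the question. Let $\varphi$ be a modulus of continuity of $f$ and let $N=\lfloor n/K\rfloor$. (1)~Applying $f$ to the empirical moments of each arm separately can leave a bias of order $n\varphi(1/\sqrt N)$. (2)~If the numbers of pulls are fixed in advance, unbiased estimation of an approximating polynomial reduces this to $O(n\varphi(1/N))$. For a Lipschitz function and two arms, these are $\sqrt n$ and a constant. Neither is the answer.

We prove the following. (1)~The optimal bias for the modulus $\varphi$ is
\[
\Theta\left(n\,\varphi\left(\frac{1}{\sqrt{N\ln\ln N}}\right)\right)
\]
with absolute constants, and one function is extremal for all $n$ and $K$. (2)~We find the optimal bias under a constraint on the mean squared error. In the Lipschitz case, dividing the plug-in bias by $r$ multiplies the error by $\exp\exp\Theta(r^2)$. (3)~For an individual $f$, each rate of bias between bounded and linear corresponds to a condition on third differences, which is sufficient and, away from the boundary, necessary. For bounded bias the condition is that third differences with step $h$ are $O(h^2\ln\ln\frac1h)$. (4)~We determine the order of the optimal bias for each risk measure in the list of problems given in \cite{Zimin}.

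\smallskip\noindent{\em Other related works.}
For a fixed sample size, the link between bias and polynomial approximation is classical. Jiao, Han and Weissman \cite{Jiao} study it for arbitrary continuous functions of a Bernoulli parameter, and theirs is the closest statistical work we know. We take local polynomial approximation, and its dual, moment matching, from the theory of nonsmooth functionals (\cite{Lepski}, \cite{CaiLow}, \cite{WuYang}). The new step is to make both survive an unknown stopping rule. Unbiased estimation under a \emph{known} stopping rule goes back to \cite{Girshick}. Shin, Ramdas and Rinaldo \cite{Shin} bound the bias and the risk of sample means under arbitrary bandit algorithms. Their iterated logarithm is a loss caused by the law of the iterated logarithm, whereas ours is a gain and has a different source. In finance, \cite{Goetzmann} characterizes the performance measures that cannot be manipulated at all, in the spirit of our Theorem~\ref{theorem:exact}. The idea of one strategy mimicking the record of another, on which our lower bounds rest, is used in \cite{Foster}.

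\smallskip\noindent{\em Organization.}
Section~\ref{section:problem} defines realized losses and their bias. Sections~\ref{section:continuous} and~\ref{section:discontinuous} give the results for continuous and discontinuous functions. Section~\ref{section:discussion} describes what remains open, and Section~\ref{section:proofs} contains the proofs.

\section{The problem}\label{section:problem}

An instance consists of $K\ge2$ distributions on $[0,1]$, with means $\mu_i$ and variances $\sigma_i^2$. A bounded Borel function $f:[0,1]^2\to\nR$ gives arm $i$ the risk $f_i=f(\mu_i,\sigma_i^2)$, and $i^\star$ is an arm of least risk. A possibly randomized algorithm pulls arms $a_1,\dots,a_n$. We write $T_i(n)$ for the number of pulls of arm $i$, and $H_n$ for the sequence of pulled arms and observed losses. Throughout, $N=\lfloor n/K\rfloor\ge16$. The cumulative risk and the pseudo-regret are
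\[
W_n=\sum_{t=1}^n f_{a_t}\quad\text{and}\quad \regret_n=W_n-nf_{i^\star}\enspace .
\]
A \emph{realized loss} is a bounded Borel function $L=L(H_n)$. It may depend on $f$, $n$ and $K$, but not on the instance or the algorithm. Its \emph{true regret} is $L-nf_{i^\star}$. We put
\[
\bias(L)=\sup\left|\nE[L-W_n]\right|,\qquad \err(L)=\sup\left(\nE(L-W_n)^2\right)^{1/2},
\]
where the suprema run over all instances and all algorithms. Our subject is
\[
B_{n,K}(f)=\inf_L\,\bias(L)\enspace .
\]
If $\bias(L)\le b$, then switching between optimal arms changes $\nE L$ by at most $2b$. Also, an agent who knows the instance and minimizes $\nE L$ has $\nE\regret_n\le2b$.

It is convenient to use raw moments. For a loss $X$ let $Z=(X,X^2)$. Then $\theta=\nE Z$ ranges over $\Theta=\{\theta:\theta_1^2\le\theta_2\le\theta_1\}$, and the risk is
\[
F(\theta)=f(\theta_1,\theta_2-\theta_1^2)\enspace .
\]
Every point of $\Theta$ is attained by a finitely supported distribution, and every interior point also by a Beta distribution. For vectors, $|\cdot|$ is the $\ell_1$-norm.

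Our results give the following values for the problems listed in \cite{Zimin}. Here $\lambda>0$, $0<v<\frac14$, and the implied constants may depend on $\lambda$ and $v$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Problem & $f(x,y)$ & $B_{n,K}(f)$\\
\hline
Standard bandit & $x$ & $0$\\
Log-exponential risk & $x+\frac\lambda2x^2+\frac\lambda2y$ & $0$\\
Variance, mean-variance & $y$,\quad $x+\lambda y$ & $\asymp K$\\
Mean and standard deviation & $x+\lambda\sqrt y$ & $\asymp\sqrt{nK}$\\
Threshold variance & $x\,\mathbb I[y<v]+\mathbb I[y\ge v]$ & $\asymp n$\\
\hline
\end{tabular}
\end{center}

\section{Our Results}\label{section:results}

We first dispose of exact identities. Here and below, $c$ and $C$ denote positive absolute constants that may change from line to line, and $c_f$, $C_f$ may depend on $f$.

\begin{theorem}[Exact true regret]\label{theorem:exact}
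If $F$ is affine on $\Theta$, then $B_{n,K}(f)=0$. Otherwise $B_{n,K}(f)\ge c_fK$ for all $n$ and $K$.
\end{theorem}

\subsection{Continuous functions}\label{section:continuous}

A \emph{modulus} is a continuous, concave, nondecreasing function $\varphi:\nR_+\to\nR_+$ with $\varphi(0)=0$. It is subadditive and satisfies
\begin{equation}\label{eq:concave}
\varphi(sz)\le\max\{1,s\}\,\varphi(z)\qquad(s,z\ge0)\enspace .
\end{equation}
We say that $f$ has modulus $\varphi$ if $|f(\mathbf x)-f(\mathbf x')|\le\varphi(|\mathbf x-\mathbf x'|)$ for all $\mathbf x,\mathbf x'$. Every continuous $f$ has one.

Our realized loss treats each arm separately, in epochs of doubling length. In each epoch we replace $F$ by a smooth function $G$ and expand $G$ around the empirical moments $\bar\theta$ of the earlier samples. It remains to charge for monomials in $\theta-\bar\theta$. Wald's identity handles degree one. To pass from degree $j$ to degree $j+1$, we multiply the new sample by a moving average of the degree-$j$ charges; see Fig.~\ref{fig:epoch}. A stopping rule can exploit only the last window, so that window must be short. A short window makes the charges noisy, so the next window must be much shorter. The windows shrink doubly exponentially, and there is room for about $\ln\ln N$ degrees.

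\begin{figure}[h]
\centering
\fbox{
\begin{minipage}{.93\textwidth}
{\bfseries Parameters}: smooth $G:\nR^2\to\nR$, length $m$, degree bound $d$.\\
{\bfseries Input}: the samples $Z_1,Z_2,\dots$ of one arm.
\begin{enumerate}
\item Set $\bar\theta=\frac1m\sum_{s\le m}Z_s$, $U_t=Z_{m+t}-\bar\theta$, $\rho=2^{-13d}$ and $q_j=m\rho^{4\cdot3^{j-1}}$.
\item For letters $k\in\{1,2\}$ and words $\bk\in\{1,2\}^j$, $1\le j\le d-2$, set
\[
S^{k}_t=\sum_{s=1}^tU_s^{(k)},\qquad
S^{\bk k}_t=\sum_{s=1}^tU_s^{(k)}\,\frac{S^{\bk}_{s-1}-S^{\bk}_{s-1-q_j}}{q_j}\enspace ,
\]
where all these sums are zero for $t\le0$.
\item If $t\le m$ samples of the epoch $(m,2m]$ have been drawn, charge
\[
J_t=t\,G(\bar\theta)+\sum_{j=1}^{d-1}\frac1{j!}\sum_{\bk\in\{1,2\}^j}\partial_{\bk}G(\bar\theta)\,S^{\bk}_t\enspace .
\]
\end{enumerate}
\end{minipage}
}
\caption{The charge for one epoch of one arm}
\label{fig:epoch}
\end{figure}

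Let $\cF_t$ be generated by $Z_1,\dots,Z_t$ and by any randomness independent of the arm's samples. If this randomness includes the samples of the other arms and the random choices of the algorithm, then the number of pulls of the arm is a stopping time of $(\cF_t)$.

\begin{lemma}\label{lemma:epoch}
There is an absolute constant $A\ge1$ with the following property. Let $d\ge2$, let $m$ be a power of two with $\log_2m\ge2d3^d$, and let $h\ge A/\sqrt{md}$. Suppose that for each $j\ge2$ the partial derivatives of $G$ of order $j$ are bounded by $Mh^{-j}$. Then every stopping time $0\le\tau\le m$ of $(\cF_{m+t})_t$ satisfies
\[
\left|\nE[J_\tau-\tau G(\theta)]\right|\le2mMe^{-8d}\enspace .
\]
If the derivative bound also holds for $j=1$, then
\[
\Big\|\max_{t\le m}|J_t-tG(\theta)|\Big\|_2\le mM\exp(10d3^d)\enspace .
\]
\end{lemma}

The next lemma shows that no realized loss does much better than local polynomials of degree $O(\ln\ln N)$. Let
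\[
d(N)=12+\lceil\log_2\log_2N\rceil,\qquad\gamma=e^{-15}\enspace .
\]
For mutually singular distributions $\nu_+,\nu_-$ on $[0,1]$ and $|s|\le1$, let $g(s)$ be the risk of the mixture
\[
\nu(s)=\tfrac{1+s}2\,\nu_++\tfrac{1-s}2\,\nu_-\enspace .
\]
Given an integer $2\le d\le N$, put
\begin{equation}\label{eq:local}
a=\gamma\sqrt{d/N},\qquad
\cE=\min_{\deg P<2d}\ \sup_{|s|\le a}|g(s)-P(s)|,\qquad
\Omega=\sup_{|s|\le a}|g(s)-g(0)|\enspace .
\end{equation}

\begin{lemma}\label{lemma:lower}
For $d=d(N)$ we have
$B_{n,K}(f)\ge\frac1{16}(K-1)N\left(\cE-8de^{-d}\,\Omega\right)$.
\end{lemma}

The two lemmas meet at the scale
\[
h_N=(N\ln\ln N)^{-1/2}\enspace .
\]

\begin{theorem}[Optimal bias]\label{theorem:main}
Every $f$ with modulus $\varphi$ satisfies
\[
B_{n,K}(f)\le C\,n\,\varphi(h_N)\enspace .
\]
The function $f_\varphi(x,y)=\varphi(|x-\frac12|)$ has modulus $\varphi$ and satisfies
\[
B_{n,K}(f_\varphi)\ge c\,n\,\varphi(h_N)\enspace ,
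\]
even if only Bernoulli arms are allowed.
\end{theorem}

One would also like $L$ to be close to $W_n$ on a typical run. We measure its error in units of $n\varphi(N^{-1/2})$, the scale of the plug-in rule.

\begin{theorem}[Bias against noise]\label{theorem:noise}
There is an absolute constant $\Lambda_0$ such that the following holds for every $\Lambda\ge\max\{K,\Lambda_0\}$. If only realized losses with $\err(L)\le\Lambda\,n\,\varphi(N^{-1/2})$ are admitted, then both bounds of Theorem~\ref{theorem:main} hold with $h_N$ replaced by
\[
\left(N\ln\ln\min\{\Lambda,N\}\right)^{-1/2}\enspace .
\]
\end{theorem}

We now turn from classes to individual functions. Write
\[
\Delta_u^3F(\theta)=F(\theta+3u)-3F(\theta+2u)+3F(\theta+u)-F(\theta)\enspace ,
\]
and let $\omega(h;\Theta')$ be the supremum of $|\Delta^3_uF(\theta)|$ over $\theta\in\Theta'$ and $|u|\le h$.

\begin{theorem}[Bias and smoothness]\label{theorem:smooth}
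Let $\beta(m)\ge1$ be nondecreasing, with $\beta(m)/m$ nonincreasing.
\begin{enumerate}
\item If $F$ has a bounded continuous extension to $\nR^2$ that satisfies $\omega(h_m;\nR^2)=O(\beta(m)/m)$, then $B_{n,K}(f)=O(K\beta(N))$, uniformly in $n$ and $K$.
\item If $B_{n,K}(f)=O(\beta(N))$ for one fixed $K$, then $\omega(h_m;\Theta')=O(\beta(m)/m)$ for every compact subset $\Theta'$ of the interior of $\Theta$.
\end{enumerate}
\end{theorem}

\noindent{\bf Rates.} The theorems specialize as follows.
\begin{enumerate}
\litem{Lipschitz functions} the optimal worst-case bias has order $\sqrt{nK/\ln\ln N}$. It is therefore asymptotically below $\sqrt{nK}$, the minimax regret of the standard bandit. The plug-in rule does not achieve this, as round-robin sampling of fair coins with $f=|x-\frac12|$ shows.

\litem{H\"older functions} for $\varphi(z)=z^\alpha$ with $0<\alpha\le1$, the order is $n(N\ln\ln N)^{-\alpha/2}$.

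\litem{Smooth functions} for $\beta=1$ the condition in Theorem~\ref{theorem:smooth} reads
\[
\omega(h)=O\left(h^2\ln\ln\tfrac1h\right)\enspace .
\]
It holds whenever $f$ has a Lipschitz gradient on a neighbourhood of its domain. For such $f$, every bound on the expected pseudo-regret holds for a true regret, up to an additive $O(K)$.
\end{enumerate}

Smoothness in the interior alone does not give bounded bias, as one of the motivating examples of \cite{Zimin} shows.

\begin{proposition}\label{prop:std}
For $f(x,y)=x+\lambda\sqrt y$ we have $c\lambda\sqrt{nK}\le B_{n,K}(f)\le C\lambda\sqrt{nK}$.
\end{proposition}

\begin{remark}
The choice of the benchmark $nf_{i^\star}$ is immaterial for the bias. Our lower bounds on $B_{n,K}$ in this subsection compare two experiments in which the instance has the same law, so any benchmark determined by the instance cancels. In the other direction, using the realized loss of always pulling $i^\star$ as the benchmark at most doubles the bias.
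\end{remark}

\subsection{Discontinuous functions}\label{section:discontinuous}

Learning remains possible when no arm lies at a discontinuity of $f$ and $f$ is continuous near each arm \cite{Zimin}. A true regret with uniformly small bias does not.

\begin{proposition}\label{prop:discontinuous}
If $F$ is discontinuous at an interior point of $\Theta$, then $B_{n,K}(f)\ge c_fn$. This applies to the threshold variance problem with $0<v<\frac14$. For its penalized version $f(x,y)=x+\lambda\max\{y-v,0\}$, the order of $B_{n,K}(f)$ is $\sqrt{nK/\ln\ln N}$.
\end{proposition}

\section{Conclusion and discussion}\label{section:discussion}

An exact true regret exists only when the risk is the expectation of a quadratic function of the loss. For other risk measures the best approximation is governed by the smoothness of $f$ at the scale $(N\ln\ln N)^{-1/2}$. Adaptive sampling thus removes almost all of the bias reduction that is available for a fixed sample, but leaves an unbounded factor for H\"older classes.

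Two gaps remain. Theorem~\ref{theorem:smooth} does not give the exact condition at the boundary of $\Theta$. The proof of Proposition~\ref{prop:std} suggests that the relevant scale there is $1/N$, with no iterated logarithm. The lower bound of Theorem~\ref{theorem:noise} assumes $\Lambda\ge K$, and we do not know the frontier for many arms and a small noise budget. We have also made no attempt to obtain usable constants, so the improvement over the plug-in rule in Theorem~\ref{theorem:main} is asymptotic.

The proof of Lemma~\ref{lemma:lower} applies to any bounded risk measure, while the construction in Fig.~\ref{fig:epoch} needs finitely many moments. A matching construction for general functionals would be a natural next step.

\section{Proofs}\label{section:proofs}

We use the following classical inequalities (\cite{DeVore}, \cite{Nikolskii}). A polynomial $P$ of degree at most $k$ with $|P|\le1$ on $[-1,1]$ satisfies $|P'(z)|\le k^2$ (Markov) and $|P'(z)|\le k/\sqrt{1-z^2}$ (Bernstein) there. A bounded function $G$ whose Fourier transform is supported in $[-1/h,1/h]^2$ satisfies $\|\partial_kG\|_\infty\le\|G\|_\infty/h$ (Bernstein). We call such a function \emph{$h$-band-limited}.

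\subsection*{Tools for the upper bounds}

\begin{proof}[Lemma \ref{lemma:epoch}]
The assumption on $m$ makes $q_1,\dots,q_{d-2}$ positive integers. Put $u=\theta-\bar\theta$ and $\Gamma=1+\sqrt m\,|u|$. Until further notice, expectations and norms are conditional on $\cF_m$.

Fix a word $k_1\dots k_{d-1}$ and write $S^j$ for the process of its prefix of length $j$. Then $S^j_t-S^j_{t-1}=U^{(k_j)}_t\xi^j_t$, where
\[
\xi^1_t=1\quad\text{and}\quad\xi^{j+1}_t=(S^j_{t-1}-S^j_{t-1-q_j})/q_j
\]
are predictable. Let $\alpha_j=\max_{t\le m}\|\xi^j_t\|_4$. Split $U_t$ into $U_t-u$ and $u$. By the inequalities of Burkholder--Davis--Gundy and Minkowski, the oscillation of $S^j$ on any time interval of length $q\le2m$ has $L^4$-norm at most
\begin{equation}\label{eq:window}
(C\sqrt q+q|u|)\,\alpha_j\le C\Gamma\sqrt q\,\alpha_j\enspace .
\end{equation}
Hence $\alpha_{j+1}\le C\Gamma\alpha_j/\sqrt{q_j}$, and by induction
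\begin{equation}\label{eq:alpha}
\alpha_j\le(C\Gamma/\sqrt m)^{j-1}\rho^{1-3^{j-1}}\enspace .
\end{equation}
For $j\le d-2$ let $O_j=\max\{|S^j_t-S^j_{t-r}|:t\le m,\ 1\le r\le q_j\}$. Each relevant pair of times lies in one of at most $2m/q_j$ intervals of length $2q_j$. Summing the fourth powers of (\ref{eq:window}) over these intervals gives
\[
\nE O_j\le C(m/q_j)^{1/4}\,\Gamma\sqrt{q_j}\,\alpha_j
=C\Gamma\sqrt m\,\rho^{3^{j-1}}\alpha_j\le\rho m\,(C\Gamma/\sqrt m)^j\enspace .
\]
Let $b_j=|\nE[S^j_\tau-\tau u_{k_1}\cdots u_{k_j}]|$. Wald's identity gives $b_1=0$. Optional stopping and telescoping give
\[
\nE S^{j+1}_\tau=u_{k_{j+1}}\,\nE\sum_{t=1}^\tau\xi^{j+1}_t
=u_{k_{j+1}}\,\nE\,\frac1{q_j}\sum_{r=1}^{q_j}S^j_{\tau-r}\enspace .
\]
Thus $b_{j+1}\le(\Gamma/\sqrt m)(b_j+\nE O_j)$, and so $b_j\le\rho m(C\Gamma/\sqrt m)^j$.

The Taylor polynomial of $G$ at $\bar\theta$ of degree $d-1$ differs from $G$ at $\theta$ by at most $M(|u|/h)^d/d!$. Since $1/(h\sqrt m)\le\sqrt d/A$, we obtain
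\[
\left|\nE[J_\tau-\tau G(\theta)]\right|\le mM\left(\frac{(\Gamma\sqrt d/A)^d}{d!}+\rho\sum_{j=2}^{d-1}\frac{(C\Gamma\sqrt d/A)^j}{j!}\right)\enspace .
\]
Now remove the conditioning. By Hoeffding's inequality, $\|\Gamma^j\|_2\le(C\sqrt d)^j$ for $j\le d$. The bracket therefore has expectation at most $(Ce/A)^d+\rho e^{Cd/A}$. As $\rho\le e^{-9d}$, this is at most $2e^{-8d}$ when $A$ is large enough.

For the second claim, (\ref{eq:window}) and (\ref{eq:alpha}) bound the conditional $L^4$-norm of $\max_t|S^j_t|$ by $m(C\Gamma/\sqrt m)^j\rho^{-3^d}$. Also $|G(\bar\theta)-G(\theta)|\le M\Gamma\sqrt d/A$. The same summation gives the bound $2mMe^d\rho^{-3^d}\le mM\exp(10d3^d)$.
\qed
\end{proof}

\begin{lemma}\label{lemma:blocks}
Let $\ell_t$, $0\le t\le N$, be bounded Borel functions of the first $t$ samples of an arm, with $\ell_0=0$. Suppose that for every distribution and every stopping time $\tau\le N$ of $(\cF_t)$,
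\[
|\nE[\ell_\tau-\tau F(\theta)]|\le b\quad\text{and}\quad\Big\|\max_t|\ell_t-tF(\theta)|\Big\|_2\le b'\enspace .
\]
Then some realized loss has $\bias(L)\le3Kb$ and $\err(L)\le3Kb'$.
\end{lemma}

\begin{proof}
Cut the samples of each arm into blocks of length $N$, apply $\ell$ to the observed part of each block, and add the results. At most $n/N+K\le3K$ blocks are started. Whether a block is started is independent of its samples, and the number of its samples that are used is a stopping time. Summing the first hypothesis over the started blocks bounds the bias. By Cauchy--Schwarz, $(L-W_n)^2$ is at most $3K$ times the sum of the squared maximal errors of the started blocks. That sum has expectation at most $3Kb'^2$.
\qed
\end{proof}

We smooth $F$ by Jackson's method. Fix a real Schwartz function $\psi$ on $\nR^2$ with integral one and Fourier transform supported in $[-1,1]^2$. For bounded continuous $F$ on $\nR^2$, set
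\[
F_h(\theta)=F(\theta)+\int\Delta^3_{hu}F(\theta)\,\psi(u)\,du\enspace .
\]
The term $F(\theta)$ cancels. So $F_h$ is a combination of three convolutions of $F$ with dilates of $\psi$, and is $h$-band-limited. The standard inequality $\omega(sh;\nR^2)\le(1+s)^3\omega(h;\nR^2)$ gives
\begin{equation}\label{eq:jackson}
\|F-F_h\|_\infty\le C\,\omega(h;\nR^2)\enspace .
\end{equation}

\subsection*{Tools for the lower bounds}

Since $\nu_+$ and $\nu_-$ are mutually singular, the $t$-th sample from $\nu(s)$ reveals the sign $Y_t\in\{-1,1\}$ of the component it came from. Let $\nP_s$ be the law of the signs. On the first $t$ signs, its density with respect to $\nP_0$ is
\[
Q_t(s)=\prod_{r\le t}(1+sY_r)\enspace .
\]
A \emph{system of weights} consists of real numbers $w_t(s)$, not all zero, for $0\le t<N$ and $s$ in a finite subset of $[-1,1]$, where $w_t(s)$ is a function of $Y_1,\dots,Y_t$. Put $w_{-1}=w_N=0$. We define its variation, gain and leak by
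\begin{align*}
V&=\sum_sp(s),\quad\text{where }p(s)=\max_Y\sum_{t=0}^N|w_t(s)-w_{t-1}(s)|\enspace ,\\
\cG&=\sum_s(g(s)-g(0))\,\nE_s\sum_{t<N}w_t(s)\enspace ,\\
\eta&=\nE_0\sum_{t=0}^N\Big|\sum_s(w_{t-1}(s)-w_t(s))\,Q_t(s)\Big|\enspace .
\end{align*}

\begin{lemma}\label{lemma:worlds}
Suppose $|g(s)-g(0)|\le\Omega$ at all points used by a system of weights. Then every realized loss satisfies
\[
2\bias(L)\ge\frac{(K-1)|\cG|}{V}-(\err(L)+n\Omega)\sqrt{\frac{2K\eta}{V}}\enspace .
\]
\end{lemma}

\begin{proof}
Write $w_t=w^\uparrow_t-w^\downarrow_t$, where $w_t^\uparrow$ and $w_t^\downarrow$ are the total increase and the total decrease from time $-1$ to time $t$. Draw $s$ with probability $p(s)/V$, and then draw $\zeta$ uniformly from $(0,p(s))$. Sample from $\nu(s)$. Let $\tau^+$ be the first $t\ge0$ with $w^\downarrow_t(s)>\zeta$, and $\tau^-$ the first with $w_t^\uparrow(s)>\zeta$, both capped at $N$. For $-1\le t\le N$,
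\[
\nP(\tau^+>t\mid s,Y)-\nP(\tau^->t\mid s,Y)=w_t(s)/p(s)\enspace .
\]
Summing over $t$ gives $\nE[(\tau^+-\tau^-)(g(s)-g(0))]=\cG/V$. Taking differences in $t$ shows that the two probabilities of stopping with a given string of $t$ signs differ by
\[
\frac{2^{-t}}V\sum_s(w_{t-1}(s)-w_t(s))\,Q_t(s)\enspace .
\]
So the two laws of the stopped string are at $L^1$-distance $\eta/V$.

Draw $(s,\zeta)$ independently for each of the arms $1,\dots,K-1$, and let arm $K$ have distribution $\nu(0)$. In experiment $\pm$, pull each of the first $K-1$ arms in turn until its time $\tau^\pm$, and then pull arm $K$ to the end. Each experiment is a mixture of pairs of an instance and an algorithm. Hence $|\nE_\pm[L-W_n]|\le\bias(L)$, while
\[
\nE_+W_n-\nE_-W_n=(K-1)\cG/V\enspace .
\]
Given the stopped strings, the history has the same law in both experiments. So its laws $\nP_+$ and $\nP_-$ are at $L^1$-distance at most $K\eta/V$. In both experiments $\|L-ng(0)\|_2\le\err(L)+n\Omega$. Since $|\nP_+-\nP_-|\le\nP_++\nP_-$, Cauchy--Schwarz gives
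\[
|\nE_+L-\nE_-L|\le\int|L-ng(0)|\,d|\nP_+-\nP_-|\le(\err(L)+n\Omega)\sqrt{2K\eta/V}\enspace .
\]
The claim follows from the triangle inequality.
\qed
\end{proof}

\begin{lemma}\label{lemma:cascade}
Let $2\le d\le N$, with $a,\cE,\Omega$ as in (\ref{eq:local}). There is a system of weights in $[-a,a]$ with
\[
2\le V\le4,\qquad\cG\ge N\left(\cE/2-4de^{-d}\Omega\right),\qquad\eta\le2^{-2^{d-2}}\enspace .
\]
If $d\ge d(N)$, then $\eta=0$.
\end{lemma}

\begin{proof}
We start from weights whose first $2d$ moments vanish. Each observation passes a little of moment $j+1$ into moment $j$. We reset the low moments to zero periodically, the lower ones much more often, so that almost nothing reaches moment zero.

\smallskip\noindent{\em Construction.}
By compactness, $\cE$ is the supremum of the corresponding distances on finite subsets of $[-a,a]$. Finite-dimensional duality then gives a finitely supported $w_0$ with
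\[
\sum_s|w_0(s)|=1,\qquad\sum_sw_0(s)s^j=0\quad(0\le j<2d),\qquad\sum_sw_0(s)g(s)\ge\cE/2\enspace .
\]
Consider the nodes $z_k=k/(2d)$, $0\le k<2d$. Let $\chi_j(az_k)$ be the coefficient of $z^j$ in the $k$-th Lagrange polynomial of these nodes, and let $\chi_j$ vanish elsewhere. For $0\le i,j<2d$,
\[
\sum_s\chi_j(s)(s/a)^i=\mathbb I[i=j],\qquad
\sum_s|\chi_j(s)|\le\sum_k\frac{(4d)^{2d-1}}{k!\,(2d-1-k)!}\le(4e)^{2d}\le e^{5d}\enspace .
\]
The moments after and before the update at time $t$ are
\begin{align*}
M_j(t)&=\sum_sw_t(s)Q_t(s)(s/a)^j\enspace ,\\
\widetilde M_j(t)&=\sum_sw_{t-1}(s)Q_t(s)(s/a)^j=M_j(t-1)+aY_tM_{j+1}(t-1)\enspace .
\end{align*}
For $1\le j<d$ put $r_j=2^{-2^{d-1-j}}$ and $\pi_j=\lceil r_j^2/a^2\rceil$. Let $I_t$ be the set of those $j$ for which $\pi_j$ divides $t$, and let $c_t=\sum_{j\in I_t}|\widetilde M_j(t)|$. Let $\kappa$ be the first $t\ge1$ at which
\[
t=N,\quad\text{or}\quad a|Y_1+\dots+Y_t|>d,\quad\text{or}\quad c_1+\dots+c_t>e^{-8d}\enspace .
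\]
Set $w_t=0$ for $t\ge\kappa$, and for $1\le t<\kappa$ set
\[
w_t(s)=w_{t-1}(s)-\sum_{j\in I_t}\widetilde M_j(t)\,\frac{\chi_j(s)}{Q_t(s)}\enspace .
\]
This correction resets the moments with index in $I_t$ to zero. It leaves the other moments of index below $2d$ unchanged.

\smallskip\noindent{\em Variation.}
We have $x-x^2\le\ln(1+x)\le x$ for $|x|\le\frac12$. So for $|s|\le a$,
\[
e^{-2d}\le Q_t(s)\le e^d\quad(t<\kappa),\qquad Q_\kappa(s)\le2e^d\enspace .
\]
On every path, the corrections thus have total absolute mass at most $e^{-8d}e^{5d}e^{2d}=e^{-d}$. They are supported on $2d$ points, so $2\le V\le2+4de^{-d}\le4$. It also follows that $|M_{2d}(t)|\le2e^d$.

\smallskip\noindent{\em Moments.}
In this step norms refer to $\nP_0$, and $\epsilon_j=\max_t\|M_j(t)\|_2$. Let $j<2d$. Let $t_0$ be the last multiple of $\pi_j$ not exceeding $t$ if $1\le j<d$, and let $t_0=0$ otherwise. Then
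\begin{equation}\label{eq:moment}
M_j(t)=\mathbb I[t<\kappa]\cdot a\sum_{r=t_0+1}^tY_rM_{j+1}(r-1)\enspace ,
\end{equation}
and the terms of the sum are orthogonal. Induction on $l\le d$ gives $\nE_0M_{2d-l}(t)^2\le4e^{2d}a^{2l}\binom tl$. Therefore
\[
\epsilon_d^2\le4e^{2d}(\gamma^2d)^d/d!\le4e^{-27d}\enspace .
\]
For $1\le j<d$, the sum in (\ref{eq:moment}) has at most $\pi_j-1\le r_j^2/a^2$ terms, so $\epsilon_j\le r_j\epsilon_{j+1}$. Since $r_{d-1}=\frac12$ and $r_{j-1}=r_j^2$, downward induction gives
\[
\epsilon_{j+1}\le2r_j\epsilon_d\qquad(1\le j<d)\enspace .
\]
At a multiple $t\le\kappa$ of $\pi_j$, the moment $\widetilde M_j(t)$ equals a sum of the same form with $\pi_j$ terms. Using $\sqrt{\pi_j}\ge r_j/a$, we get
\[
\nE_0\sum_{t\le\kappa}c_t\le\sum_{j=1}^{d-1}\frac N{\pi_j}\,a\sqrt{\pi_j}\cdot2r_j\epsilon_d\le2dNa^2\epsilon_d=2\gamma^2d^2\epsilon_d\le e^{-11d}\enspace .
\]
So the third stopping condition ends the process with probability at most $e^{-3d}$. By Hoeffding's maximal inequality, the second does so with probability at most $2e^{-d/(2\gamma^2)}\le e^{-3d}$. Hence, for $|s|\le a$,
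\[
\nP_s(\kappa<N)=\nE_0\big[Q_\kappa(s)\,\mathbb I[\kappa<N]\big]\le4e^{-2d}\enspace .
\]

\smallskip\noindent{\em Gain.}
For $t<\kappa$ write $w_t=w_0+(w_t-w_0)$. The first part contributes
\[
\sum_sw_0(s)(g(s)-g(0))\,\nE_s\kappa\ge N(\cE/2-4e^{-2d}\Omega)\enspace .
\]
The second contributes at most $2de^{-d}N\Omega$ in absolute value. As $4e^{-2d}\le2de^{-d}$, the bound on $\cG$ follows.

\smallskip\noindent{\em Leak.}
We have $M_0(0)=0$, and corrections do not change moment zero. So only time $\kappa$ contributes, and
\[
\eta=\nE_0|\widetilde M_0(\kappa)|=\nE_0\Big|a\sum_{r=1}^NY_rM_1(r-1)\Big|\le\gamma\sqrt d\,\epsilon_1\le r_1=2^{-2^{d-2}}\enspace .
\]
If $d\ge d(N)$, then $r_1\le N^{-1024}\le a$. In that case $\pi_1=1$, so $M_1$ vanishes identically and $\eta=0$.
\qed
\end{proof}

\begin{proof}[Lemma \ref{lemma:lower}]
We have $d(N)\le N$ for $N\ge16$, and $\err(L)$ is finite because $L$ and $f$ are bounded. Apply Lemma~\ref{lemma:worlds} to the weights of Lemma~\ref{lemma:cascade}, for which $\eta=0$.
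\qed
\end{proof}

The last tool is a form of Bernstein's classical lower bound for the approximation of $|z|$. We include a proof to cover every modulus.

\begin{lemma}\label{lemma:cusp}
Let $\varphi$ be a modulus. If $\deg P<k$ and $|P(z)-\varphi(|z|)|\le\epsilon$ on $[-1,1]$, then $\epsilon\ge\frac16\varphi(\frac1{4k})$.
\end{lemma}

\begin{proof}
We may assume that $P$ is even. Then $P_1(z)=(P(z)-P(0))/z$ is an odd polynomial. Let $M$ be the maximum of $|P_1|$ on $[-1,1]$, and let $z_0=1/(4k)$. Bernstein's inequality gives $|P_1(z)|\le2kM|z|\le M/2$ for $|z|\le z_0$. For $|z|\ge z_0$, concavity gives $|P_1(z)|\le(\varphi(z_0)+2\epsilon)/z_0$. This is therefore also a bound on $M$, and
\[
\varphi(z_0)-2\epsilon\le z_0P_1(z_0)\le z_0M/2\le\varphi(z_0)/2+\epsilon\enspace .
\]
Rearranging gives the claim.
\qed
\end{proof}

\subsection*{Proofs of the main statements}

\begin{proof}[Theorem \ref{theorem:exact}]
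If $F$ is affine, charge $F(X,X^2)$ for each observed loss $X$.

Suppose next that $g$ is not affine for some mutually singular pair. Choose $w_0$ on three points with $\sum_sw_0(s)=\sum_ssw_0(s)=0$ and $\sum_sw_0(s)g(s)\ne0$, and let $w_t=0$ for $t\ge1$. Then $\eta=0$, and Lemma~\ref{lemma:worlds} gives $B_{n,K}(f)\ge c_fK$.

Finally, suppose that every such $g$ is affine. Splitting off one atom at a time shows that each finitely supported $\nu$ has risk $\int f(x,0)\,\nu(dx)$. A third divided difference is a signed measure on four points that annihilates $1$, $x$ and $x^2$. Its normalized positive and negative parts have equal moments, hence equal risks, so it also annihilates $f(\cdot,0)$. Thus $f(\cdot,0)$ is a polynomial of degree at most two, and $F$ is affine on $\Theta$.
\qed
\end{proof}

\begin{proof}[Theorems \ref{theorem:main} and \ref{theorem:noise}]
Theorem~\ref{theorem:main} is the case $\Lambda=\infty$. Let $\Lambda'=\min\{\Lambda,N\}$.

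\smallskip\noindent{\em Upper bound.}
Suppose first that $N<\Lambda_0$. The constant $L=nf(0,0)$ has bias and error at most $2n\varphi(1)\le2\sqrt N\,n\varphi(N^{-1/2})$, which suffices by (\ref{eq:concave}).

Now let $\Lambda'\ge\Lambda_0$ and $d=\lfloor\frac12\ln\ln\Lambda'\rfloor$. The function $F$ has modulus $3\varphi$ on $\Theta$. By McShane's formula \cite{McShane} and truncation, it has a bounded extension to $\nR^2$ with the same modulus. By (\ref{eq:jackson}), $\|F-F_h\|_\infty\le C\varphi(h)$. Differentiating the kernels and using $\int\partial_k\psi=0$ gives $\|\partial_kF_h\|_\infty\le C\varphi(h)/h$. By Bernstein's inequality, the derivatives of every order $j\ge1$ are then bounded by $C\varphi(h)h^{-j}$, with the same $C$.

Let $m_0$ be the power of two in $[N^{1/3},2N^{1/3})$. Since $3^d\le(\ln\Lambda')^{0.55}$, we have $d\ge2$ and $\log_2m_0\ge2d3^d$ when $\Lambda_0$ is large. Charge $f(0,0)$ for each of the first $m_0$ samples. For each power of two $m\in[m_0,N)$, charge the epoch $(m,2m]$ as in Fig.~\ref{fig:epoch}, with $G=F_h$ and $h=A/\sqrt{md}$. Given a stopping time $\tau\le N$, apply Lemma~\ref{lemma:epoch} to $\min\{m,(\tau-m)^+\}$. This shows that the hypotheses of Lemma~\ref{lemma:blocks} hold with
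\[
b=Cm_0\varphi(1)+C\sum_mm\,\varphi\Big(\frac A{\sqrt{md}}\Big)\quad\text{and}\quad b'=b\exp(10d3^d)\enspace .
\]
By (\ref{eq:concave}),
\[
b\le C\Big(m_0\sqrt{Nd}+\sum_m\sqrt{mN}\Big)\varphi\Big(\frac1{\sqrt{Nd}}\Big)\le CN\varphi\Big(\frac1{\sqrt{Nd}}\Big)\enspace .
\]
Lemma~\ref{lemma:blocks} gives the claimed bias. It also gives the claimed error, because $C\exp(10d3^d)\le\Lambda'$ when $\Lambda_0$ is large.

\smallskip\noindent{\em Lower bound.}
The function $f_\varphi$ has modulus $\varphi$ by subadditivity. Let $\nu_+$ and $\nu_-$ be the point masses at $1$ and $0$, so that $g(s)=\varphi(|s|/2)$. Take $d=d(\Lambda')\ge14$. Lemma~\ref{lemma:cusp} and (\ref{eq:concave}) give
\[
\cE\ge\tfrac16\,\varphi\Big(\frac a{16d}\Big),\qquad\Omega=\varphi(a/2)\le8d\,\varphi\Big(\frac a{16d}\Big),\qquad\text{where }\frac a{16d}=\frac\gamma{16\sqrt{Nd}}\enspace .
\]
Since $32d^2e^{-d}\le\frac1{24}$, the weights of Lemma~\ref{lemma:cascade} satisfy
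\[
(K-1)\cG/V\ge c\,n\,\varphi(1/\sqrt{Nd})\enspace .
\]
If $\Lambda\ge N$, then $\eta=0$ and Lemma~\ref{lemma:worlds} finishes the proof. Otherwise $\eta\le\Lambda^{-1024}$ and $K,d\le\Lambda$. The subtracted term in Lemma~\ref{lemma:worlds} is then at most $C\Lambda^{-500}\,n\varphi(1/\sqrt{Nd})$. This is less than half of the main term when $\Lambda_0$ is large.
\qed
\end{proof}

\begin{proof}[Theorem \ref{theorem:smooth}]
In this proof $m$ and $m'$ range over powers of two, and $C_f$ may also depend on $\beta$ and on the constants in the hypotheses.

\smallskip\noindent{\em Part 1.}
Let $d_m=\lfloor\frac12\ln\ln m\rfloor$. Fix a power of two $m_0$ such that $d_m\ge2$ and $\log_2m\ge2d_m3^{d_m}$ for all $m\ge m_0$. Put
\[
F^m=F_{4Ah_m}\quad\text{and}\quad G_m=2F^{2m}-F^m\enspace .
\]
By (\ref{eq:jackson}), $\|F-F^m\|_\infty\le C_f\beta(m)/m$. Bernstein's inequality then bounds the second derivatives of $F^{2m}-F^m$ by $C_f\beta(m)\ln\ln m$. Summing over the scales from $m_0$ to $m$ bounds those of $G_m$ by $C_f\beta(m)\ln m\ln\ln m$.

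The function $G_m$ is $h$-band-limited for $h=4Ah_{2m}\ge A/\sqrt{md_m}$. So Lemma~\ref{lemma:epoch} applies to it with $d=d_m$ and $M=C_f\beta(m)(\ln m)/m$.

Charge nothing for the first $m_0$ samples, and charge the epoch $(m,2m]$ using $G_m$. Call the total $\ell_t$, and put
\[
\Phi_t=\sum_{m\ge m_0}\min\{m,(t-m)^+\}\,G_m(\theta)\enspace .
\]
Since $e^{-8d_m}\le C(\ln m)^{-4}$, every stopping time $\tau\le N$ satisfies
\[
|\nE[\ell_\tau-\Phi_\tau]|\le C_f\beta(N)\sum_m(\ln m)^{-3}\le C_f\beta(N)\enspace .
\]
The targets telescope: $\Phi_m=mF^m(\theta)-m_0F^{m_0}(\theta)$. Hence $|\Phi_m-mF(\theta)|\le C_f\beta(m)$. As $\Phi_t$ is affine in $t$ on each epoch, $|\Phi_t-tF(\theta)|\le C_f\beta(N)$ for all $t\le N$. Now apply Lemma~\ref{lemma:blocks}.

\smallskip\noindent{\em Part 2.}
We combine Lemma~\ref{lemma:lower} with Bernstein's telescoping argument for inverse theorems \cite{DeVore}. Constants may now also depend on $K$ and $\Theta'$. Choose $r>0$ such that $\theta\pm ru$ is interior to $\Theta$ whenever $\theta\in\Theta'$ and $|u|=1$. Fix such $\theta$ and $u$; no constant below depends on them. Let $\nu_+$ be a Beta distribution with moments $\theta+ru$, and let $\nu_-$ be finitely supported with moments $\theta-ru$. Then $g(s)=F(\theta+sru)$.

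For $m\ge16$, let $a_m$ and $\cE_m$ be given by (\ref{eq:local}) with $N=m$ and $d=d(m)$. Let $P_m$ be a best approximating polynomial. The sequence $a_m$ decreases. Put $E_m=1+\max_{m'\le m}m'\cE_{m'}$. For $32\le m'\le m$,
\begin{equation}\label{eq:difference}
|P_{m'}-P_{m'/2}|\le3E_m/m'\quad\text{on }[-a_{m'},a_{m'}]\enspace .
\end{equation}
The derivatives of $P_{16}$ on its interval are bounded by $C_f$. Applying Markov's inequality twice to (\ref{eq:difference}) and summing over $m'$ gives $|P_m''|\le C_f\,d(m)^3E_m\ln m$ on $[-a_m,a_m]$. On this interval, $g$ is therefore within $C_f\,d(m)^4E_m(\ln m)/m$ of an affine function of $s$.

That function is the restriction of an affine function on $\Theta$. Subtracting it changes neither $\cE_m$ nor, by Theorem~\ref{theorem:exact}, the optimal bias. So Lemma~\ref{lemma:lower} with $n=Km$ yields
\[
m\cE_m\le C_f\beta(m)+C_f\,d(m)^5e^{-d(m)}(\ln m)\,E_m\enspace .
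\]
The coefficient of $E_m$ tends to zero, because $e^{-d(m)}\le(\log_2m)^{-1/\ln2}$ and $1/\ln2>1$. For bounded $m$ we use $\cE_m\le\|F\|_\infty$. Taking maxima gives $E_m\le C_f\beta(m)+E_m/2$, and hence $E_m\le C_f\beta(m)$.

Next apply Bernstein's inequality three times to (\ref{eq:difference}), on nested intervals. On $[-a_m/2,a_m/2]$ this gives
\[
|P_m'''|\le C_f+C\sum_{m'\le m}\Big(\frac{d(m')}{a_{m'}}\Big)^3\frac{E_m}{m'}\le C_f\sqrt m\,d(m)^{3/2}E_m\le\frac{C_f\beta(m)}{m\,h_m^3}\enspace .
\]
For large $m$ we have $3h_m/r\le a_m/2$. Then, for $0\le h\le h_m$,
\[
|\Delta^3_{hu}F(\theta)|\le8\cE_m+(h_m/r)^3\max_{|s|\le a_m/2}|P_m'''(s)|\le C_f\beta(m)/m\enspace .
\]
An integer that is not a power of two can be rounded down to one, at the cost of a factor of two.
\qed
\end{proof}

\begin{proof}[Proposition \ref{prop:std}]
For the upper bound, use Lemma~\ref{lemma:blocks} with $\ell_t=\sum_{s\le t}X_s+\lambda t\widehat\sigma_t$, where $\widehat\sigma_t^2$ is the empirical variance. This is exact if $\sigma=0$. Otherwise, with $S_t=\sum_{s\le t}(X_s-\mu)$ and $|S_t|\le t$,
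\[
\sigma\,t\,|\widehat\sigma_t-\sigma|\le t\,|\widehat\sigma_t^2-\sigma^2|\le\Big|\sum_{s\le t}\big((X_s-\mu)^2-\sigma^2\big)\Big|+|S_t|\enspace .
\]
Both martingales on the right have increments of variance at most $\sigma^2$. Doob's inequality gives $\nE\max_{t\le N}t|\widehat\sigma_t-\sigma|\le4\sqrt N$, so $b=4\lambda\sqrt N$ is admissible.

For the lower bound, take Bernoulli arms with means $p_k=k/(4N)$, that is, $s_k=2p_k-1$, for $k=0,1,2$. Let $(c_0,c_1,c_2)=(1,-2,1)$. For $0\le t<N$, set $w_t(s_k)=c_k(1-p_k)^{-t}$ if the first $t$ losses are all zero, and $w_t=0$ otherwise. Since $(1-p_k)^{-N}\le2$, we have $V\le16$. On the all-zero string, $w_t(s_k)Q_t(s_k)=2^tc_k$. As $\sum_kc_k=\sum_kc_ks_k=0$, it follows that $\eta=0$. Finally, $\nE_{s_k}w_t(s_k)=c_k$, so
\[
|\cG|=\lambda N\left(2\sqrt{p_1(1-p_1)}-\sqrt{2p_1(1-2p_1)}\right)\ge c\lambda\sqrt N\enspace .
\]
Apply Lemma~\ref{lemma:worlds}.
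\qed
\end{proof}

\begin{proof}[Proposition \ref{prop:discontinuous}]
Let the algorithm pull only arm 1, and give that arm the Beta distribution with moments $\theta$. This distribution depends continuously on $\theta$ in total variation, so $\nE L$ is continuous on the interior of $\Theta$. It stays within $\bias(L)$ of $nF(\theta)$. Hence $\bias(L)$ is at least $n/2$ times the oscillation of $F$ at any interior point.

The penalized function is Lipschitz, so Theorem~\ref{theorem:main} gives the upper bound. For the lower bound, fix $0<r<\min\{v,\frac14-v\}$. Let $\nu_\pm$ be the symmetric two-point distributions with mean $\frac12$ and variance $v\pm r$. Then $g(s)=\frac12+\frac{\lambda r}2(s+|s|)$ and $\Omega=\lambda ra$. Lemma~\ref{lemma:cusp} gives $\cE\ge\lambda ra/(96d)$. For $d=d(N)\ge14$ we have $8d^2e^{-d}\le\frac1{192}$. So Lemma~\ref{lemma:lower} gives $B_{n,K}(f)\ge c\lambda r\,na/d\ge c\lambda r\,nh_N$.
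\qed
\end{proof}

\end{document}
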